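# The Tightest Steady-State Kalman Filter Bounds for Uncertain Gauss-Markov Errors Need No Variance Inflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gauss-Markov process (GMP) with an uncertain time constant is usually represented in a Kalman filter by a model with inflated variance. We ask for the smallest guaranteed bound on the estimation error itself, and whether a Kalman filter can deliver it. We consider steady-state estimation of a fixed output of a detectable and stabilizable time-invariant system, with an invertible transition matrix and nonsingular white measurement noise. We show that each uncertain error can be replaced by a finite sum of GMPs with no inflation at all. The variance reported by the resulting filter bounds the true one for all admissible time constants, and no causal linear estimator has a smaller guarantee. If the errors enter an $n$-state system through a single channel, then $n$ GMPs per error suffice, however wide the uncertainty intervals are, and this number is sharp. With two channels, the optimal filter is still finite-dimensional, but its order cannot be bounded in terms of $n$ and the intervals.

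## I. Introduction

High-integrity navigation relies on a Kalman filter (KF) whose reported error variance is not smaller than the true one. Many sensor errors are described by first-order GMPs, and their time constants are rarely known precisely. The error model must cover this uncertainty, and any excess margin reduces availability.

The standard remedy is a model whose power spectral density (PSD) exceeds every admissible PSD [1]. Inflated GMP models were given in [2], [3]. García Crespillo, Joerger, and Langel [4] found the one with the least variance, which in continuous time inflates the variance by $\sqrt{\tau_{\max}/\tau_{\min}}$. Later work treats empirical data [5] and nonstationary errors [6]. A PSD bound protects every linear estimator at once, so it can be far from tight for a particular system. The method of [7] bounds the error of a given estimator, but does not design the best one.

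Minimax filtering theory addresses the design problem. For a convex class of spectra, the best guarantee is attained by the filter matched to a least favorable spectrum [8]–[10]. That theory does not say whether the filter has finitely many states. GMP spectra do not form a convex class, and their closed convex hull contains irrational spectra. Robust $H_2$ methods for parametric uncertainty give upper and lower bounds on the minimax cost [11]. In the related mixed $H_2/H_\infty$ problem, the optimum can have infinite order [12].

Here we show that, for a time-invariant system in steady state satisfying (A1)–(A2) below, an ordinary KF attains the smallest guarantee available to causal linear estimators. Its error model is a finite sum of GMPs with the *uninflated* total variance. Our main result is that the number of GMPs per error is at most the number of system states when the errors share one channel. For a position-velocity tracker with one uncertain measurement error, a single uninflated GMP is enough. Unlike the model of [4], ours depends on the system and on the estimated quantity, and it does not cover transients.

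The saddle-point argument is classical [10]. Deducing finite support from analyticity follows Smith [13]. Counting support points through sign changes is a method of total positivity [14], used for channel capacity in [15]. The multiplier in Section III-C adapts a standard device from rational interpolation of Stieltjes functions [16]. To our knowledge, the resulting statements on filter order are new.

Section II derives the model and proves that it is finite. Section III gives the sharp state count for one channel, and Section IV treats two channels. Section V compares the result with PSD bounding, and Section VI concludes.

## II. Uninflated GMP Sum Model

### A. Problem Formulation

Consider the system

$$
x_k=\Phi x_{k-1}+w_k+Ba_k,\qquad z_k=Hx_k+v_k+Da_k, \tag{1}
$$

with $x_k\in\mathbb R^n$, $n\ge1$. The noises $w$ and $v$ are white with covariances $Q$ and $R$. The components $a_1,\dots,a_p$ of $a$ are stationary GMPs with autocovariances $\alpha_i^{|l|}$. Each $\alpha_i=e^{-\Delta t/\tau_i}$ is an unknown constant in a compact interval $I_i\subset(0,1)$ of positive length.

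The initial state, $w$, $v$, and the $a_i$ are independent, with zero mean and finite variance. Standard deviations are absorbed into $B$ and $D$. Upper bounds on them suffice, since a smaller variance lowers the error of any linear estimator. We assume throughout:

- **(A1)** $\Phi$ is invertible, $R\succ0$, $(\Phi,H)$ is detectable, and $(\Phi,[Q^{1/2}\ B])$ is stabilizable.
- **(A2)** Each $a_i$ is a process error or a measurement error: exactly one of the columns $B_i$, $D_i$ is nonzero.

Invertibility is automatic for sampled continuous-time dynamics. We estimate $y_k=Lx_k$ for a fixed matrix $L$, and call $\mathbb E|y_k-\hat y_k|^2$ the error variance.

Let $\zeta$ be the unit delay. On the unit circle, write $\zeta=e^{-\mathrm i\theta}$, $u=\cos\theta$, and $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\theta$. The PSD of a GMP is

$$
S_\alpha=\frac{1-\alpha^2}{1+\alpha^2-2\alpha u}=\frac{\sqrt{\xi^2-1}}{\xi-u},\qquad \xi=\frac{1+\alpha^2}{2\alpha}>1. \tag{2}
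$$

Fix $s_0\in(0,1)$ such that $s_0\le S_\alpha\le1/s_0$ for all admissible $\alpha$.

Let $H^2$ denote the causal transfer functions with real, square-summable coefficients. An error entering through $T\in H^2$ contributes the variance

$$
\Psi[T](\alpha)=\langle|T|^2S_\alpha\rangle=c_0+2\sum_{l\ge1}c_l\alpha^l,\qquad c_l=\langle|T|^2\cos l\theta\rangle. \tag{3}
$$

This function is analytic for $|\alpha|<1$.

To accommodate unstable $\Phi$, let $\bar x_k$ be the steady-state KF estimate designed as if $a$ were unit white noise. Its residual is $r_k=z_k-H\Phi\bar x_{k-1}$. We search among the estimators

$$
\hat y_k=L\bar x_k+C(\zeta)r_k,\qquad C\in H^2. \tag{4}
$$

For stable $\Phi$, these are exactly the filters $\hat y=Gz$ with $G\in H^2$. The steady-state error variance of (4) is

$$
\mathcal E(C,\alpha)=\mathcal E_0(C)+\sum_{i=1}^p\Psi[T_i](\alpha_i), \tag{5}
$$

where $\mathcal E_0$ is due to $w$ and $v$, and $T_i$ is the transfer function from $a_i$ to $y-\hat y$.

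### B. Model Derivation

A *model* is a list $\mu=(\mu_1,\dots,\mu_p)$ of probability measures on the intervals $I_i$. It assigns to $a_i$ the PSD $S_{\mu_i}=\int S_\alpha\,d\mu_i$. This PSD has unit variance, so nothing is inflated. Define

$$
\mathcal E(C,\mu)=\mathcal E_0(C)+\sum_i\int\Psi[T_i]\,d\mu_i,\qquad V(\mu)=\min_C\mathcal E(C,\mu). \tag{6}
$$

The model is *finite* if each $\mu_i$ consists of finitely many weights $\mu_{ij}$ at points $\alpha_{ij}$. It then represents $a_i$ as a sum of independent GMPs with variances $\mu_{ij}$, each of which adds one state to the KF.

Let $C_\mu$ be the minimizer in (6). We call $\mu$ *least favorable* if the transfer functions of $C_\mu$ satisfy

$$
\operatorname{supp}\mu_i\subseteq\operatorname*{arg\,max}_{\alpha\in I_i}\Psi[T_i](\alpha),\qquad i=1,\dots,p. \tag{7}
$$

By (5), this says precisely that $\mathcal E(C_\mu,\alpha)\le V(\mu)$ for every admissible $\alpha$.

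**Lemma 1.** *The minimizer $C_\mu$ is unique and is continuous in $\mu$ under weak convergence. For a finite model, it is the steady-state KF, and $V(\mu)$ is the variance that this KF reports. The maximum $P^*=\max_\mu V(\mu)$ is attained, and the maximizers are exactly the least favorable models.*

The proof is in Appendix A. We also need the form of the optimal filter for a model that may not be finite. Put $X=I-\Phi\zeta$, $S=\operatorname{diag}(S_{\mu_i})$, and

$$
U=|\det X|^2\det\!\big[R+DSD^T+HX^{-1}(Q+BSB^T)X^{-*}H^T\big]. \tag{8}
$$

This expression extends continuously to the whole unit circle.

**Lemma 2.** *For every model, $U>0$ on the unit circle. There are real matrices $K$ and $\Sigma\succ0$, and a function $b(\zeta)=\int(1-\alpha\zeta)^{-1}d\kappa(\alpha)$ with $\kappa$ a real matrix measure of finite total variation on $\bigcup_iI_i$, such that*

$$
M(\zeta)=\begin{bmatrix}I-\Phi\zeta&K+Bb(\zeta)\\-H&R\Sigma^{-1}+Db(\zeta)\end{bmatrix} \tag{9}
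$$

*has $\det M(0)=1$. On the unit circle, this matrix and the transfer functions of $C_\mu$ satisfy*

$$
|\det M|^2\det\Sigma=U,\qquad T_i=[L\ \ 0]\,M^{-1}\begin{bmatrix}B_i\\D_i\end{bmatrix}. \tag{10}
$$

The proof is in Appendix B.

### C. Proof That a Finite Model Exists

**Lemma 3.** *For the optimal filter of any model, if $\Psi[T_i]$ is constant on $I_i$, then $T_i=0$.*

*Proof.* By (3), $|T_i|^2$ is a constant $\gamma$ on the unit circle. Formula (10) extends $T_i$ meromorphically to the connected domain $\mathbb C\setminus[0,\infty)$. Hence $T_i(1/\zeta)^TT_i(\zeta)=\gamma$ throughout that domain. As $\zeta\to-\infty$,

$$
M(\zeta)\begin{bmatrix}\zeta^{-1}I&0\\0&I\end{bmatrix}\longrightarrow\begin{bmatrix}-\Phi&K\\0&R\Sigma^{-1}\end{bmatrix}.
$$

The limit is invertible, so $T_i(\zeta)\to0$. Meanwhile $T_i(1/\zeta)$ stays bounded, because $\det M(0)=1$. Thus $\gamma=0$. ∎

**Theorem 1.** *Under (A1)–(A2), a finite least favorable model exists. Its steady-state KF reports the variance $P^*$, and its true steady-state error variance is at most $P^*$ for all admissible time constants. Every causal linear estimator, time-varying or not, satisfies*

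$$
\liminf_{k\to\infty}\ \sup_\alpha\ \mathbb E|y_k-\hat y_k|^2\ge P^*.
$$

*Proof.* Take a least favorable $\mu$. If $T_i\ne0$, then $\Psi[T_i]$ is analytic and nonconstant by Lemma 3. It has finitely many maximizers on $I_i$, so $\mu_i$ has finite support by (7).

If $T_i=0$, replace $\mu_i$ by any point mass. The $i$th term of (6) has zero value and zero gradient at $C_\mu$, whatever $\mu_i$ is. Therefore $C_\mu$ remains the minimizer and (7) still holds. We obtain a finite least favorable model, and Lemma 1 gives the statements about its KF.

At epoch $k$, the error variance of a linear estimator is affine in each autocovariance. Its average over independent $\alpha_i\sim\mu_i$ therefore equals its error variance under the finite model. That variance is at least the variance of the model's time-varying KF, which converges to $V(\mu)=P^*$. ∎

## III. Single-Channel GMP Sum Model

### A. Number of States

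We say that the errors share a *single channel* if

$$
\begin{bmatrix}B\\D\end{bmatrix}=\begin{bmatrix}\beta\\\delta\end{bmatrix}[\sigma_1\ \cdots\ \sigma_p]
$$

for vectors $\beta,\delta$ and nonzero scalars $\sigma_i$. This always holds for $p=1$. It also covers several uncertain GMPs in one sensor, with any number of other sensors present. By (A2), either $\beta=0$ or $\delta=0$.

**Theorem 2.** *Assume (A1)–(A2) and a single channel. For any intervals $I_i$, the model of Theorem 1 can be chosen with at most $n$ GMPs per error. If in addition $z_k$ is scalar, $B=0$, and every eigenvalue of $\Phi$ equals 1, then $\lceil n/2\rceil$ GMPs per error suffice.*

For $p=1$, the search over filters thus reduces to maximizing a reported KF variance over at most $2n-1$ parameters. Condition (7) certifies that a maximum is global. The simplest cases give a direct tuning rule.

**Corollary 1.** *Let $p=1$. Suppose that $n=1$, or that $n=2$ and the additional conditions of Theorem 2 hold, as for a position-velocity tracker. Model the error as one uninflated GMP, with the admissible time constant that maximizes the reported steady-state variance. That variance equals $P^*$ and bounds the true one for every admissible time constant.*

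Indeed, Theorem 2 shows that a point mass maximizes $V$, and every maximizer is least favorable by Lemma 1.

### B. Error Gain Derivation

Write $T_i=\sigma_iT$, $\bar\mu=\sum_i\sigma_i^2\mu_i$, and $s(u)=\int S_\alpha\,d\bar\mu$. The next lemma shows that a complicated model affects the gain only through $s$ and a polynomial of low degree.

**Lemma 4.** *For every model, the optimal filter satisfies*

$$
|T|^2=\frac{A(u)}{U_0(u)+s(u)U_1(u)}, \tag{11}
$$

*with a positive denominator. Here $A,U_0,U_1$ are real polynomials of degrees at most $n-1,n,n$, and $U_1\ge0$ on $[-1,1]$. The coefficients of $u^n$ in $U_0$ and $U_1$ are*

$$
c=2^n\det(-\Phi)\det R\qquad\text{and}\qquad c\,\delta^TR^{-1}\delta.
$$

*If $U_1\equiv0$, then $a$ does not affect the measurements.*

*Proof.* Apply Cramer's rule to (10). Each of the first $n$ entries of $M^{-1}[\beta;\delta]$, multiplied by $\det M$, is the determinant of $M$ with one of its first $n$ columns replaced by $[\beta;\delta]$. Subtracting multiples of this column removes $b$ from the last block of columns. Only $n-1$ columns then depend on $\zeta$, each affinely. Thus $T\det M$ is a real polynomial vector of degree at most $n-1$, and (10) gives $|T|^2=A(u)/U$.

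Put $Z=R+HX^{-1}QX^{-*}H^T$ and $h=\delta+HX^{-1}\beta$. The rank-one determinant formula gives

$$
U=U_0+sU_1,\qquad U_0=|\det X|^2\det Z,\qquad U_1=U_0\,h^*Z^{-1}h\ge0.
$$

In particular, $U_1\equiv0$ forces $h\equiv0$.

Now regard $s$ as a free real parameter. A Schur complement gives

$$
U=\det\begin{bmatrix}I-\Phi\zeta&-(Q+s\beta\beta^T)&0\\0&I-\Phi^T\zeta^{-1}&-H^T\\H&0&R+s\delta\delta^T\end{bmatrix}. \tag{12}
$$

This is a Laurent polynomial with real coefficients and powers between $-n$ and $n$. It is real on the unit circle, so it is a polynomial in $u$ of degree at most $n$. Divide the first block row by $\zeta$ and let $\zeta\to\infty$. The coefficient of $\zeta^n$ is then seen to be $\det(-\Phi)\det R\,(1+s\delta^TR^{-1}\delta)$. The coefficient of $u^n$ is $2^n$ times this. ∎

### C. Proof for All Intervals

We now prove Theorem 2. If $U_1\equiv0$, then $T$ does not depend on $C$, and point masses at maximizers of $\Psi[T]$ satisfy (7). Otherwise, take a least favorable model. If $T=0$, point masses again suffice, as in Theorem 1. Assume from now on that $U_1\not\equiv0$ and $T\ne0$.

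*Step 1: a multiplier.* For the first claim, set $d=n$ and $\lambda=U_1$. For the second claim, $U_1=\delta^2(2-2u)^n$, and we set $d=\lceil n/2\rceil$ and $\lambda=(1-u)^{2d-n}$. In both cases:

- $\lambda\not\equiv0$, $\deg\lambda\le2d-n$, and $\lambda\ge0$ on $[-1,1]$.
- The nonzero polynomial $\Pi=\lambda U_1$ has degree at most $2d$ and is nonnegative on $\mathbb R$.
- The coefficient $\ell$ of $u^{2d}$ in $\lambda U_0$ is nonnegative. It is $c^2\delta^TR^{-1}\delta$ in the first case and $2^nR$ in the second.

Suppose, for a contradiction, that some $\mu_i$ has at least $d+1$ support points. Choose $d+1$ of them, and order their images under (2) as $\xi_0<\dots<\xi_d$. Let $\gamma=\max_{I_i}\Psi[T]>0$.

*Step 2: the gain crosses $\gamma$ at most $2d$ times.* Define

$$
f=\lambda U\,(\gamma-|T|^2)=\gamma\lambda U_0+\gamma\Pi s-\lambda A.
$$

As a function of $u$, the ratio $\Pi(u)/(\xi-u)$ differs from $\Pi(\xi)/(\xi-u)$ by a polynomial of degree less than $2d$. Also $\deg(\lambda A)<2d$. Therefore

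$$
\frac{f^{(2d)}(u)}{(2d)!}=\gamma\ell+\gamma\int\frac{\Pi(\xi)\sqrt{\xi^2-1}}{(\xi-u)^{2d+1}}\,d\bar\mu. \tag{13}
$$

Since $\Pi$ is nonnegative, it has at most $d$ distinct real zeros. It is thus positive at one of the $\xi_j$, and $f^{(2d)}>0$ on $[-1,1]$.

By Rolle's theorem, $f$ has at most $2d$ zeros in $(-1,1)$, counted with multiplicity. Let $\omega$ be the monic polynomial with these zeros. Then $(\gamma-|T|^2)\omega$ has one sign on $[-1,1]$ and vanishes at only finitely many points. If $\deg\omega=2d$, this sign is positive, because the Hermite remainder formula gives $f(u)=\omega(u)f^{(2d)}(u')/(2d)!$ for some $u'\in[-1,1]$.

*Step 3: the support points impose $2d$ orthogonality conditions.* Define

$$
\mathcal F(\xi)=\Big\langle\frac{\gamma-|T|^2}{\xi-u}\Big\rangle=\frac{\gamma-\Psi[T](\alpha)}{\sqrt{\xi^2-1}}.
$$

By (7), $\mathcal F\ge0$ on $[\xi_0,\xi_d]$ and $\mathcal F(\xi_j)=0$ for all $j$. Consequently $\mathcal F'(\xi_j)=0$ for $0<j<d$. The polynomial

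$$
\Omega(u)=(\xi_0-u)(\xi_d-u)\prod_{0<j<d}(\xi_j-u)^2
$$

has degree $2d$ and is positive on $[-1,1]$. Partial fractions now give

$$
\big\langle(\gamma-|T|^2)\,q/\Omega\big\rangle=0\quad\text{for every polynomial } q \text{ with }\deg q<2d. \tag{14}
$$

*Step 4: contradiction.* If $\deg\omega<2d$, taking $q=\omega$ in (14) contradicts Step 2. So $\deg\omega=2d$. Choose $\xi\in(\xi_0,\xi_1)$, where $\Omega(\xi)<0$ and $\omega(\xi)>0$. For some polynomial $q$ of degree less than $2d$,

$$
\frac{\omega(u)}{\Omega(u)(\xi-u)}=\frac{\omega(\xi)}{\Omega(\xi)}\,\frac1{\xi-u}+\frac{q(u)}{\Omega(u)}.
$$

Multiply by $\gamma-|T|^2$ and average. The left side becomes positive by Step 2. By (14), the right side becomes $\omega(\xi)\mathcal F(\xi)/\Omega(\xi)\le0$. Hence each $\mu_i$ has at most $d$ support points. ∎

### D. Sharpness

The *order* of a time-invariant filter is the dimension of its minimal realization. For $p=1$, Theorem 2 gives an optimal filter of order at most $2n$. Neither count can be reduced in general.

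**Theorem 3.** *For every $n$ and every interval $I$, there is an $n$-state system satisfying (A1)–(A2), with one uncertain error, for which every least favorable model has at least $n$ GMPs. The only time-invariant causal linear filter that guarantees $P^*$ for this system has order $2n$.*

*Proof.* Choose distinct $\phi_1,\dots,\phi_n$ in the interior of $I$. Set

$$
\Phi=\operatorname{diag}(\phi_j),\quad Q=\operatorname{diag}\big((1-\phi_j^2)/n\big),\quad H=L=[1\ \cdots\ 1],
$$

with $B=0$, $D=1$, and $R=\epsilon$. Let $\mu^0$ put weight $1/n$ on each $\phi_j$. Under a model $\mu$, the filter $\hat y=Gz$ has error variance

$$
\int\Psi[1-G]\,d\mu^0+\int\Psi[G]\,d\mu+\epsilon\langle|G|^2\rangle. \tag{15}
$$

Since $|1-G|^2+|G|^2\ge\frac12$, we have $P^*\ge V(\mu^0)\ge\frac12$. So (15) is at least $\frac12$ for every $G$ when $\mu$ is least favorable.

Let $\mu'$ be any weak limit of least favorable models as $\epsilon\to0$. Taking $G=\frac12+\eta\zeta^l$ in (15) gives

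$$
\eta\int\alpha^l\,d(\mu'-\mu^0)+2\eta^2\ge0\qquad\text{for all }\eta\in\mathbb R,\ l\ge0.
$$

The two measures have the same moments, so $\mu'=\mu^0$. For small $\epsilon$, every least favorable model therefore has a support point near each $\phi_j$, in the interior of $I$.

A filter that guarantees $P^*$ must minimize (15) for such a model. It is thus unique, and its order $N$ is at most $2n$ by Theorem 2. It is nonzero, because $G=0$ gives variance 1 while $G=\frac12$ gives $\frac12+\frac\epsilon4$. By Lemma 3, $\Psi[G]$ is nonconstant.

Write the impulse response as $g_l=C_fA_f^{l-1}B_f$ for $l\ge1$, with $A_f$ stable and of size $N$. In (3), we then have $c_l=C_fA_f^{l-1}\sum_{j\ge0}g_jA_f^jB_f$ for $l\ge1$. So $\Psi[G]$ is a ratio of polynomials of degree at most $N$. By (7), $\Psi[G]-\max_I\Psi[G]$ has at least $n$ zeros of multiplicity two or more. Hence $N\ge2n$. ∎

## IV. Two-Channel GMP Sum Model

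Theorem 1 applies to any number of channels. The state count, however, fails with one process error and one measurement error. Consider the scalar system

$$
x_k=\phi x_{k-1}+a_{1,k},\qquad z_k=x_k+a_{2,k}+v_k, \tag{16}
$$

with $y_k=x_k$, $R=\epsilon$, and $I_1=I_2=I=[\alpha_-,\alpha_+]$. Put

$$
\rho=\frac{\sqrt{\alpha_+}+\sqrt{\alpha_-}}{\sqrt{\alpha_+}-\sqrt{\alpha_-}}.
$$

**Theorem 4.** *For each $\epsilon\in(0,1)$ and all sufficiently small $\phi>0$, every time-invariant causal linear filter that guarantees $P^*$ for (16) has order greater than $\ln(1/\epsilon)/\ln(2\rho)$.*

*Proof.* The worst-case variance of $\hat y=Gz$ is

$$
\mathcal J_\phi(G)=\max_I\Psi\Big[\frac{1-G}{1-\phi\zeta}\Big]+\max_I\Psi[G]+\epsilon\langle|G|^2\rangle.
$$

For $0\le\phi<1$, this functional is continuous and strongly convex on $H^2$, so it has a unique minimizer $G_\phi$.

First take $\phi=0$. Put $g=1/(2+\epsilon)$ and write $G=g+t$. The Poisson formula $\langle tS_\alpha\rangle=t(\alpha)$ gives

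$$
\mathcal J_0(g+t)-\mathcal J_0(g)=2g\Lambda(t)+\mathcal R(t),
$$

where

$$
\Lambda(t)=\max_It-(1+\epsilon)\min_It+\epsilon\,t(0),\qquad 0\le\mathcal R(t)\le(2/s_0+\epsilon)\langle|t|^2\rangle.
$$

For $t=1-(1-\zeta)^l$, we have $\Lambda(t)\to-\epsilon$ as $l\to\infty$. A small positive multiple of such a $t$ thus improves on the constant filter $g$. It follows that $\Lambda(G_0-g)<0$. With $f=G_0-\min_IG_0$, this inequality implies

$$
\max_I|f|<\epsilon|f(0)|. \tag{17}
$$

Suppose that $G_0$ has finite order $N$. Then $f=q/\prod_{j=1}^N(1-\lambda_j\zeta)$, with $\deg q\le N$ and $|\lambda_j|<1$. Chebyshev's bound on the growth of a polynomial outside an interval gives $|q(0)|\le\rho^N\max_I|q|$. Therefore $|f(0)|\le(2\rho)^N\max_I|f|$, and (17) yields $N>\ln(1/\epsilon)/\ln(2\rho)$.

For $\phi>0$, we have $(1+\phi)^{-2}\mathcal J_0\le\mathcal J_\phi\le(1-\phi)^{-2}\mathcal J_0$. Strong convexity then gives $G_\phi\to G_0$ in $H^2$ as $\phi\to0$. The order of a filter is the rank of the Hankel matrix of its impulse response. A nonzero minor for $G_0$ remains nonzero for small $\phi$, so the lower bound persists. ∎

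## V. Example Kalman Filter Design

We first compare $P^*$ with the variance $\hat P$ reported under PSD bounding, for $p=1$ and $I=[\alpha_-,\alpha_+]$. Let $\vartheta(\alpha)=(1-\alpha)/(1+\alpha)$. The discrete-time model of [4] has PSD $k_dS_{\hat\alpha}$, where

$$
k_d=\sqrt{\vartheta(\alpha_-)/\vartheta(\alpha_+)},\qquad\vartheta(\hat\alpha)=\sqrt{\vartheta(\alpha_-)\vartheta(\alpha_+)}.
$$

Since $\hat\alpha\in I$, scaling all noise covariances by $k_d$ shows that $\hat P\le k_dP^*$. Theorem 1 gives $\hat P\ge P^*$.

The loss can approach $k_d$, and no PSD bound keeps it bounded as the interval widens. To see this, take $\Phi=\frac12$, $H=D=L=1$, $B=0$, and any PSD $\hat S$ with $\hat S\ge S_\alpha$ for all $\alpha\in I$. The estimator $\hat y=z$ shows that $P^*\le1+R$. If $S_x$ is the PSD of $x$, pointwise minimization over the filter gain gives

$$
\hat P\ge\Big\langle\frac{S_x\hat S}{S_x+\hat S}\Big\rangle\longrightarrow\langle\hat S\rangle\qquad(Q\to\infty).
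$$

Letting $R\to0$, the supremum of $\hat P/P^*$ is at least $\langle\hat S\rangle$. For the model of [4], this is $k_d$. For any $\hat S$, it is at least $\frac2\pi\ln k_d$. This follows by integration, since $S_\alpha=1/\sin\theta$ when $\vartheta(\alpha)=\tan(\theta/2)$.

As a numerical illustration, consider dead reckoning with position fixes at $\Delta t=1$ s:

$$
x_k=x_{k-1}+\sigma a_k,\qquad z_k=x_k+v_k,
$$

with $\sigma=0.01$ m and $R=1\ \mathrm m^2$. For a single-GMP model with variance $\hat\sigma^2$ and coefficient $\alpha$, the innovation variance $\Sigma>1$ is determined by the spectral factorization

$$
\hat\sigma^2(1-\alpha^2)+|1-\zeta|^2|1-\alpha\zeta|^2=\Sigma\,|1+d_1\zeta+d_2\zeta^2|^2.
$$

Comparing the coefficients of $\zeta^2$ and the values at $\zeta=\pm1$ gives

$$
\hat\sigma^2=\frac{(\Sigma-1)^2(\Sigma-\alpha^2)^2}{\Sigma(\Sigma+\alpha)^2(1-\alpha^2)}. \tag{18}
$$

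The reported position variance is $1-1/\Sigma$. With $\hat\sigma=\sigma$, it is largest at $\tau\approx43$ s. By Corollary 1, this single uninflated GMP gives the optimal bound on every interval that contains the maximizer. Table I lists values obtained from (18).

**Table I. Guaranteed steady-state position variance**

| Range of $\tau$ | Inflation $k_d$ in [4] | Bound from [4] | $P^*$ | Ratio |
|---|---|---|---|---|
| 10 to 100 s | 3.16 | 0.0658 m² | 0.0454 m² | 1.45 |
| 1 to 1000 s | 30.4 | 0.128 m² | 0.0454 m² | 2.83 |

The choice of time constant matters. Uninflated filters tuned to 10 s and 100 s report about 0.037 m² and 0.043 m². Both values are below $P^*$, so neither is a valid bound.

## VI. Conclusion

Under (A1)–(A2), the tightest steady-state guarantee available to a causal linear estimator is the variance reported by a finite-dimensional KF with no inflation. For a single error channel, at most $n$ GMPs per error are needed, regardless of the width of the uncertainty, and this count is sharp. For two channels, no bound in terms of $n$ and the intervals exists. The guarantee concerns one chosen output of a time-invariant system. PSD bounding remains the appropriate tool for transients, for time-varying geometry, and for bounding the whole covariance matrix at once.

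## Appendix A: Least Favorable Models

We use three standard facts [17] for a detectable and stabilizable model with $R\succ0$:

1. The KF covariance converges to the same limit from every initial covariance.
2. The steady-state error dynamics are stable.
3. If $\Sigma$ is the innovation covariance and $W$ is the transfer function from innovations to measurements, then $W(0)=I$ and $W\Sigma W^*$ equals the measurement PSD formed from the noise transfer functions. This is an identity of rational functions, valid also for unstable models.

We now prove Lemma 1. When $a$ is unit white noise, $r$ is white with some covariance $\Sigma_0\succ0$. Under any model, its PSD therefore lies between $s_0\Sigma_0$ and $\Sigma_0/s_0$. Thus $\mathcal E(\cdot,\mu)$ is a quadratic functional on $H^2$ whose Hessian is bounded above and below, uniformly in $\mu$.

Weak convergence of models implies uniform convergence of their PSDs. Hence $C_\mu$ is unique, and both $C_\mu$ and $V(\mu)$ are continuous. The set of models is weakly compact, so $V$ attains its maximum.

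Let $\mu$ be a maximizer and $\mu'$ any model. Put $\mu^t=(1-t)\mu+t\mu'$ for $0<t<1$. Then

$$
V(\mu)\ge V(\mu^t)\ge(1-t)V(\mu)+t\,\mathcal E(C_{\mu^t},\mu').
$$

Letting $t\to0$ gives $\mathcal E(C_\mu,\mu')\le V(\mu)$ for all $\mu'$, which is (7). Conversely, (7) gives $V(\mu')\le\mathcal E(C_\mu,\mu')\le V(\mu)$.

For a finite model, the added GMP states are stable and are driven by independent nonzero noises. The augmented system is therefore detectable and stabilizable by (A1). Let $F$ and $K_a$ be the error transition matrix and gain of its KF, and let $K_0$ be the gain of $\bar x$. The difference $e_k$ between the augmented estimate and $[\bar x_k;0]$ satisfies

$$
e_k=Fe_{k-1}+(K_a-[K_0;0])\,r_k.
$$

So the KF has the form (4). Its error is orthogonal to the present and past values of $r$, and hence it is $C_\mu$. ∎

## Appendix B: Filter Transfer Function Expressions

This appendix proves Lemma 2.

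*Positivity.* Formula (12) holds for any number of channels, with $Q+BSB^T$ and $R+DSD^T$ as its noise blocks. So $U$ is continuous in $(\zeta,S)$. Let $F_0=(I-K_0H)\Phi$, which is stable. For $S=I$, the innovations transfer function is $W_0=I+\zeta H\Phi X^{-1}K_0$, and $\det X\det W_0=\det(I-F_0\zeta)$. Every model has $S\succeq s_0I$, so fact 3 gives

$$
U\ge s_0^{\dim z}\,|\det(I-F_0\zeta)|^2\det\Sigma_0>0.
$$

*Finite models.* Let $\nu_k$ be the innovation. Let $K_x$ and $K_{ij}$ be the rows of the KF gain for $x$ and for the GMP state $a_{ij}$. The estimate of $a$ is $\hat a=b(\zeta)\nu$, where the $i$th row of $b$ is $\sum_jK_{ij}/(1-\alpha_{ij}\zeta)$. With $K=K_x-Bb(0)$, the KF equations read

$$
\hat x_k=\Phi\hat x_{k-1}+B\hat a_k+K\nu_k,\qquad z_k=H\hat x_k+D\hat a_k+R\Sigma^{-1}\nu_k.
$$

Subtracting these from (1), with $w=v=0$, gives

$$
M\begin{bmatrix}x-\hat x\\\nu\end{bmatrix}=\begin{bmatrix}B\\D\end{bmatrix}a.
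$$

They also give $W=R\Sigma^{-1}+Db+HX^{-1}(K+Bb)$, so $\det M=\det X\det W$. Fact 3 now yields $\det M(0)=1$ and both identities in (10).

*Uniform bounds.* The following bounds hold uniformly over finite models. Since $r_k$ is a linear prediction error for $z_k$, we have $R\preceq\Sigma\preceq\Sigma_0/s_0$. Next,

$$
K_x=\mathbb E[(x_k-\Phi\bar x_{k-1})\nu_k^T]\,\Sigma^{-1}
$$

is bounded by the Cauchy–Schwarz inequality.

Let $N_i\in H^2$ be the transfer function from $a_i$ to $\nu$. Then $s_0\langle|N_i|^2\rangle\le\operatorname{tr}\Sigma$, and

$$
K_{ij}=\mathbb E[a_{ij,k}\nu_k^T]\,\Sigma^{-1}=\mu_{ij}N_i(\alpha_{ij})^T\Sigma^{-1}.
$$

Since $|N_i(\alpha)|^2\le\langle|N_i|^2\rangle/(1-\alpha^2)$ and $\sum_j\mu_{ij}=1$, the sum $\sum_{i,j}|K_{ij}|$ is bounded. Therefore $K$ and the total variation of $\kappa$ are bounded.

*General models.* Approximate $\mu$ weakly by finite models. Along a subsequence, $K$ and $\Sigma$ converge and $\kappa$ converges weakly. Then $M$ converges uniformly on the closed unit disk, and $U$ converges uniformly on the circle. Both determinant identities pass to the limit.

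Since $U>0$, the limiting $M$ is invertible on the circle. The right side of the formula for $T_i$ therefore converges uniformly. Its left side converges in $H^2$ to the transfer function of $C_\mu$, by Lemma 1. ∎

## References

[1] S. Langel, O. García Crespillo, and M. Joerger, "A new approach for modeling correlated Gaussian errors using frequency domain overbounding," in *Proc. IEEE/ION PLANS*, 2020, pp. 868–876.

[2] V. A. Tupysev, O. A. Stepanov, A. V. Loparev, and Y. A. Litvinenko, "Guaranteed estimation in the problems of navigation information processing," in *Proc. IEEE CCA/ISIC*, 2009, pp. 1672–1677.

[3] S. Langel, O. García Crespillo, and M. Joerger, "Overbounding the effect of uncertain Gauss-Markov noise in Kalman filtering," *NAVIGATION*, vol. 68, no. 2, pp. 259–276, 2021.

[4] O. García Crespillo, M. Joerger, and S. Langel, "Tight bounds for uncertain time-correlated errors with Gauss-Markov structure," arXiv:2009.09495, 2020.

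[5] S. Jada and M. Joerger, "Measurement error time-correlation modeling for safety-critical navigation," *NAVIGATION*, vol. 72, no. 4, 2025, doi:10.33012/navi.721.

[6] E. Gallon, M. Joerger, and B. Pervan, "High-integrity modeling of nonstationary noise processes for GNSS/INS integration," *NAVIGATION*, vol. 73, 2026, doi:10.33012/navi.729.

[7] S. E. Langel, S. M. Khanafseh, and B. S. Pervan, "Bounding integrity risk for sequential state estimators with stochastic modeling uncertainty," *J. Guid. Control Dyn.*, vol. 37, no. 1, pp. 36–46, 2014.

[8] H. V. Poor, "On robust Wiener filtering," *IEEE Trans. Autom. Control*, vol. 25, no. 3, pp. 531–536, 1980.

[9] H. V. Poor and D. P. Looze, "Minimax state estimation for linear stochastic systems with noise uncertainty," *IEEE Trans. Autom. Control*, vol. 26, no. 4, 1981.

[10] S. Verdú and H. V. Poor, "On minimax robustness: A general approach and applications," *IEEE Trans. Inf. Theory*, vol. 30, no. 2, 1984.

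[11] J. C. Geromel and R. H. Korogui, "$H_2$ robust filter design with performance certificate via convex programming," *Automatica*, vol. 44, no. 4, pp. 937–948, 2008.

[12] A. Megretski, "On the order of optimal controllers in the mixed $H_2/H_\infty$ control," in *Proc. IEEE CDC*, 1994.

[13] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inf. Control*, vol. 18, 1971.

[14] S. Karlin, *Total Positivity*. Stanford University Press, 1968.

[15] A. Dytso, S. Yagli, H. V. Poor, and S. Shamai, "The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points," *IEEE Trans. Inf. Theory*, vol. 66, no. 4, 2020.

[16] G. A. Baker and P. Graves-Morris, *Padé Approximants*, 2nd ed. Cambridge University Press, 1996.

[17] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.
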